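# A Simple Algorithm for Minimum Weight k-Link Paths in Graphs with the Concave Monge Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a complete directed acyclic graph on the vertices $0,\dots,n$ whose edge weights are concave Monge. Assume that evaluating a weight and performing an exact arithmetic operation each take constant time. We give a short proof that, for every $k$, a minimum weight path from $0$ to $n$ with exactly $k$ links can be found deterministically in $O(n\log n)$ time and $O(n)$ space. This implies Schieber's bound of $n2^{O(\sqrt{\log k\log\log n})}$ for $k=\Omega(\log n)$. The $O(n\log n)$ bound was first obtained by Chi and Lian, and our contribution is a simpler algorithm and proof. The Monge property is applied in a single exchange argument, and the only result used without proof is a linear time algorithm for shortest paths with no constraint on the number of links.

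## 1. INTRODUCTION

Let $G$ be the directed acyclic graph (DAG) on the vertices $0,1,\dots,n$, where $n\ge2$, that has an edge of real weight $w(i,j)$ for every pair $i<j$. The edges of a path are its *links*. We write $|P|$ for the number of links of a path $P$, and $w(P)$ for its weight. The DAG is *concave Monge* if

$$w(i,j)+w(i',j')\le w(i,j')+w(i',j)\qquad\text{whenever } i\le i'<j\le j'. \tag{1}$$

It is equivalent to require (1) only for $i'=i+1$ and $j'=j+1$, since the other cases follow by summation.

Given $k$, we seek a lightest path from $0$ to $n$ among those with exactly $k$ links. Any other pair of endpoints is handled by passing to the subgraph between them. Throughout, a weight can be evaluated in constant time, and exact arithmetic operations and comparisons have unit cost.

Dynamic programming with the matrix search of Aggarwal *et al.* [1] solves the problem in $O(nk)$ time. Bein, Larmore, and Park [3] and Aggarwal, Schieber, and Tokuyama [2] add a common charge to all edges and search for a charge at which a shortest path has $k$ links. For integer weights a binary search finds such a charge. For real weights, the parametric search of [2] takes $O(n\sqrt{k\log n}+n\log n)$ time. Schieber [9] obtained $n2^{O(\sqrt{\log k\log\log n})}$ time, for $k=\Omega(\log n)$, by recursing on auxiliary DAGs. Wan [10] gave a nonrecursive linear space algorithm that is fast when $k$ is close to $1$ or to $n$. Recently, Chi and Lian [4] achieved $O(n\log(h+2))$ time and linear space, where $h=\min\{k-1,n-k\}$. We give a short proof of the following.

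**THEOREM.** *For every concave Monge DAG on $0,\dots,n$ and every $1\le k\le n$, a minimum weight $k$-link path from $0$ to $n$ can be computed deterministically in $O(n\log n)$ time and $O(n)$ space.*

This contains the main result of [9]. Indeed, if $k=\Omega(\log n)$, then $2\log k\ge\log\log n$ for large $n$, and so $\log n\le 2^{\sqrt{2\log k\log\log n}}$. (Logarithms are to base 2.) We do not recover the finer dependence on $h$ in [4].

The closest earlier work is that of Chi and Lian. They force the path through the boundaries of a partition into blocks, and merge the blocks in pairs. They observe that releasing a boundary changes the optimal number of links by at most one. After each round of merges they repair the solution, one link at a time, until it has exactly $k$ links again. This repair accounts for most of their proof. It requires an interlacing theorem for optimal paths, a layered matrix search that adds or removes one link, the convexity of the optimal weight in the number of links, and a greedy argument with a heap.

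We keep their blocks and their observation (Lemma 2), and dispense with the repair and all four of its ingredients. Our algorithm maintains only an interval of charges. Cutting the graph into $B$ blocks estimates the optimal number of links, as a function of the charge, with error less than $B$. If that number is already within $O(B)$ of $k$ throughout the interval, then the estimate changes only $O(B)$ times there. Each change can be located inside its own block in $O(n/B)$ time. So we can list all the changes in $O(n)$ time, shrink the interval, and continue with $B/2$ blocks.

The changes are located by the classical method of Eisner and Severance [5], which has also been used for penalized segmentation [7]. Narrowing a range of ranks by successively better estimates is in the spirit of selection in sorted matrices [6].

Section 2 establishes the facts about concave Monge DAGs that we need. Section 3 presents and analyzes the algorithm, and Section 4 comments on its applications.

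## 2. PROPERTIES OF CONCAVE MONGE DAGS

For a real *charge* $\tau$, let $G(\tau)$ be $G$ with $\tau$ added to the weight of every edge. It is again concave Monge, since both sides of (1) grow by $2\tau$. A path is *$\tau$-shortest* if it is a lightest path in $G(\tau)$ between its endpoints. For $a\le b$, put

$$F_{a,b}(\tau)=\min\{\,w(P)+|P|\,\tau : P\text{ is a path from }a\text{ to }b\,\},\qquad F=F_{0,n}.$$

Each path contributes a line, so $F_{a,b}$ is concave and piecewise linear, with finitely many pieces and integer slopes. Its right derivative $F'_{a,b}(\tau+)$ is the smallest number of links of a $\tau$-shortest path from $a$ to $b$. Its left derivative $F'_{a,b}(\tau-)$ is the largest.

Call $\tau$ *regular* if it is not a breakpoint of any $F_{a,b}$. All but finitely many charges are regular. For regular $\tau$, every $\tau$-shortest path from $a$ to $b$ has exactly $F'_{a,b}(\tau)$ links.

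The first lemma is the path swap of [2, 9], in the indexed form used by Wan [10].

**LEMMA 1.** *Let $a<c\le b$. Let $P$ and $Q$ be $\tau$-shortest paths from $a$ to $b$ and from $a$ to $c$, respectively. If $|P|\le m\le|Q|$, then there is a $\tau$-shortest path from $a$ to $b$ with $m$ links, and it can be built from $P$ and $Q$ in $O(n)$ time.*

*Proof.* Write $P=(p_0,\dots,p_r)$ and $Q=(q_0,\dots,q_s)$, and let $d=m-r$. Take the least $i\in\{1,\dots,r\}$ with $q_{i+d}\le p_i$. It exists because $q_{r+d}\le c\le p_r$. Then

$$p_{i-1}\le q_{i+d-1}<q_{i+d}\le p_i,$$

where the first inequality follows from the minimality of $i$, or from $p_0=a$ if $i=1$. Consider the paths

$$\tilde P=(q_0,\dots,q_{i+d-1},p_i,\dots,p_r),\qquad \tilde Q=(p_0,\dots,p_{i-1},q_{i+d},\dots,q_s).$$

By (1), their total weight in $G(\tau)$ is at most that of $P$ and $Q$. They have the same endpoints as $P$ and $Q$, respectively, so both are $\tau$-shortest. The path $\tilde P$ has $r+d=m$ links. ∎

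The second lemma and its proof are essentially Lemma 4.6 of [4].

**LEMMA 2.** *Let $0=a_0<a_1<\dots<a_B=n$, and let $S=\sum_{i=1}^{B}F_{a_{i-1},a_i}$. For every regular $\tau$,*

$$|S'(\tau)-F'(\tau)|\le B-1 .$$

*Proof.* Write $\ell(a,b)=F'_{a,b}(\tau)$. For $a\le c\le b$ we have $\ell(a,c)\le\ell(a,b)$. Otherwise Lemma 1 would give a $\tau$-shortest path from $a$ to $b$ with more than $\ell(a,b)$ links. Reversing the order of the vertices and the direction of the edges preserves (1), so likewise $\ell(c,b)\le\ell(a,b)$.

Now let $a<c<b$. Choose a link $(x,y)$ with $x\le c\le y$ on a $\tau$-shortest path from $a$ to $b$. The subpaths of this path are $\tau$-shortest. Hence $\ell(a,b)=\ell(a,x)+1+\ell(y,b)$, and by the monotonicity just proved,

$$\ell(a,x)\le\ell(a,c)\le\ell(a,y)=\ell(a,x)+1,$$
$$\ell(y,b)\le\ell(c,b)\le\ell(x,b)=\ell(y,b)+1.$$

Adding these gives $|\ell(a,c)+\ell(c,b)-\ell(a,b)|\le1$. Apply this with $(a,c,b)=(0,a_i,a_{i+1})$ for $i=1,\dots,B-1$, and sum. ∎

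We use one result without proof.

**FACT** (Wilber [11]). *In a concave Monge DAG on $m+1$ vertices, a minimum weight path from the first vertex to the last, with any number of links, can be found deterministically in $O(m)$ time and space. The only operations applied to weights are additions and comparisons.*

Run this algorithm on the vertices $a,\dots,b$ of $G(\tau+\varepsilon)$, storing each number $x+y\varepsilon$ as the pair $(x,y)$ and comparing pairs lexicographically. The comparisons come out as they would for any sufficiently small real $\varepsilon>0$. So the run returns a path whose line is the piece of $F_{a,b}$ immediately to the right of $\tau$. This path is $\tau$-shortest and has $F'_{a,b}(\tau+)$ links. Using $\tau-\varepsilon$ gives the piece immediately to the left.

We call either computation a *probe*; it takes $O(b-a)$ time. A probe at $-\infty$ or $+\infty$ returns the leftmost or the rightmost piece. These are the lines of the path $(a,a+1,\dots,b)$ and of the single edge $(a,b)$.

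The next lemma is the method of [5].

**LEMMA 3.** *Let $a<b$ and $-\infty\le\alpha<\beta\le\infty$, and let $x$ be the number of breakpoints of $F_{a,b}$ in $(\alpha,\beta)$. These breakpoints, and the pieces of $F_{a,b}$ on $(\alpha,\beta)$, can be computed in $O((x+1)(b-a))$ time and $O(b-a)$ space.*

*Proof.* Two probes give the first and the last piece on $(\alpha,\beta)$. If they coincide, we are done. Otherwise we apply the following procedure to them.

Given a piece $L$ and a later piece $R$, let $\gamma$ be the charge at which their lines cross. Probe for the piece $M$ immediately to the right of $\gamma$. If $M=R$, report the breakpoint $\gamma$. Otherwise recurse on $(L,M)$ and on $(M,R)$.

Suppose $L$ ends at $u$ and $R$ begins at $v$. If $u=v$, then $\gamma=u$ and $M=R$. If $u<v$, then the line of $L$ is strictly below that of $R$ at $u$, and strictly above it at $v$. So $u<\gamma<v$, and $M$ lies strictly between $L$ and $R$. Thus the procedure is correct, and each of its probes finds a new breakpoint or a new piece. This gives $O(x+1)$ probes. Apart from the workspace of one probe, we store $O(x+1)$ numbers, and $x<b-a$. ∎

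Call a real charge $\tau$ *good* if $F'(\tau+)\le k\le F'(\tau-)$. A good charge exists, because the slope of $F$ falls from $n$ to $1$. As in [2, 3, 9], it suffices to find one.

**LEMMA 4.** *Given a good charge $\tau$, a minimum weight $k$-link path from $0$ to $n$ in $G$ can be computed in $O(n)$ time.*

*Proof.* Two probes give $\tau$-shortest paths $P$ and $Q$ from $0$ to $n$ with $|P|\le k\le|Q|$. Lemma 1 turns them into a $\tau$-shortest path with $k$ links. The charge adds the same amount $k\tau$ to every $k$-link path, so this path is also a lightest $k$-link path in $G$. ∎

## 3. THE ALGORITHM

If $k=n$ there is only one feasible path, so assume $k<n$. Set $\alpha=-\infty$ and $\beta=+\infty$. The algorithm has one stage for each power of two $B\le n$, in decreasing order, and stops early if $\alpha=\beta$. Stage $B$ consists of three steps.

*Step 1.* Let $a_i=\lfloor in/B\rfloor$ for $0\le i\le B$. Using Lemma 3, compute the pieces on $(\alpha,\beta)$ of each of the $B$ block functions $F_{a_{i-1},a_i}$.

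*Step 2.* Sort all the breakpoints found. Sweep through them, maintaining the sum of the slopes, to obtain the pieces of $S=\sum_iF_{a_{i-1},a_i}$ on $(\alpha,\beta)$.

*Step 3.* If any of these pieces has slope at least $k+B$, move $\alpha$ to the right end of the last such piece. If any has slope at most $k-B$, move $\beta$ to the left end of the first such piece.

When the stages are over, apply Lemma 4 to $\tau=\alpha$.

**LEMMA 5.** *Every good charge lies in $[\alpha,\beta]$ at all times. At the start of stage $B$,*

$$|F'(\tau)-k|<4B\qquad\text{for every regular }\tau\in(\alpha,\beta). \tag{2}$$

*The final value of $\alpha$ is good.*

*Proof.* Suppose Step 3 moves $\alpha$ to the right end $v$ of a piece of slope at least $k+B$. By Lemma 2, $F'>k$ at the regular points of that piece. By concavity, $F'(\tau+)>k$ for every $\tau<v$, so no such $\tau$ is good. The argument for $\beta$ is symmetric. This proves the first assertion.

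In the first stage $|F'-k|<n<2B$, so (2) holds. Since $S$ is concave, Step 3 of stage $B$ leaves only pieces with $|S'-k|\le B-1$. By Lemma 2, at the regular points of the new interval,

$$|F'-k|\le 2B-2. \tag{3}$$

This implies (2) for stage $B/2$.

If $\alpha=\beta$ at the end, then $\alpha$ is good, because a good charge exists and lies in $[\alpha,\beta]$. Otherwise stage $1$ was completed, and (3) shows that $F$ has slope $k$ on $(\alpha,\beta)$. The leftmost piece of $F$ has slope $n>k$, so $\alpha$ is finite. Then $F'(\alpha+)=k\le F'(\alpha-)$, and $\alpha$ is good. ∎

### 3.1. *Time and Space Complexity*

Consider stage $B$. By (2) and Lemma 2, $|S'-k|<5B$ at the regular points of $(\alpha,\beta)$. So the slope of $S$ drops by less than $10B$ over this interval. The slope of a block function never rises, and it drops by at least one at each of its breakpoints. Therefore the $B$ block functions together have fewer than $10B$ breakpoints in $(\alpha,\beta)$.

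Each block has length at most $\lceil n/B\rceil\le2n/B$. By Lemma 3, Step 1 takes time

$$O\big((10B+B)\cdot n/B\big)=O(n),$$

however the breakpoints are distributed among the blocks. Steps 2 and 3 take $O(B\log n)$ time. There are at most $1+\log n$ stages, and their values of $B$ sum to less than $2n$. The total time is thus $O(n\log n)$.

A stage uses $O(n)$ space and passes only $\alpha$, $\beta$, and $B$ to the next one. Together with Lemmas 4 and 5, this proves the theorem. ∎

We add two remarks. First, every finite charge probed is a difference of two path weights of $G$ divided by a positive integer smaller than $n$. So the numbers do not grow from stage to stage. Second, Wilber's algorithm may be replaced by the elementary $O(m\log m)$ algorithm of Hirschberg and Larmore [8]. The total time is then $O(n\log^2n)$, which is still within the bound of [9] for $k=\Omega(\log n)$.

## 4. APPLICATIONS

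Five problems are reduced in [2, 9] to the $k$-link path problem:

I. Length-limited prefix codes.

II. Optimal quantization.

III. Choosing $k$ cliques of maximum total weight in an interval graph.

IV. Largest $k$-gons inscribed in a convex polygon.

V. Smallest $k$-gons circumscribed edge-to-edge about a convex polygon.

Our algorithm has the same input and output as Schieber's, so it can be substituted wherever that algorithm is called. We do not reprove the reductions, and we claim no bounds for these problems beyond those that already follow from [4].

As an example, consider quantizing points $x_1\le\dots\le x_n$ with positive masses $\mu_1,\dots,\mu_n$ to $k$ values. Let

$$w(i,j)=\min_z\sum_{i<t\le j}\mu_t(x_t-z)^2 .$$

These weights satisfy (1), and an optimal quantization corresponds to a minimum weight $k$-link path from $0$ to $n$ [12]. Prefix sums give each weight in constant time. The theorem therefore yields an optimal quantization in $O(n\log n)$ time and linear space.
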